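# Exact Worst-Case Gaps for the k-Median Problem: the LP Gap on Trees and the Lagrangian Gap at Given Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

The strong linear programming relaxation solves the uncapacitated plant location problem on a tree, but it may leave a gap once the number of medians is fixed at $k$. We determine this gap. On a tree, the integer optimum is at most $2k/(k+1)$ times the LP value, even when each demand point pays its own arbitrary nonnegative, nondecreasing function of distance. The constant is best possible for every $k$.

On other networks the strong relaxation can have an infinite ratio for such costs, so we study the Lagrangian bound, which coincides with it on trees. For the same class of costs, we prove that the supremum over all $k$ of the Lagrangian ratio on networks of treewidth at most $w$ is exactly $2w$. On a minor-closed class of networks, the worst Lagrangian ratio is bounded, of order $\sqrt k$, or exactly $1+\lfloor k^2/4\rfloor/(k+1)$.

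## 1. Introduction

The k-median problem differs from the uncapacitated plant location problem by a single constraint, which fixes the number of facilities. Exact methods for both problems depend on the quality of a lower bound. It is therefore natural to ask how large a gap this one constraint can create, and which feature of the network controls it.

Let $I$ be a finite set of demand points, $J$ a finite set of sites, and $1\le k\le |J|$. Serving $i$ from $j$ costs $c_{ij}\ge0$. The variable $y_j$ records whether $j$ is a median, and $x_{ij}$ whether $j$ serves $i$.

**Integer Program Formulation :**

$$Z_{IP}=\min\sum_{i\in I}\sum_{j\in J}c_{ij}x_{ij}\tag{1}$$

subject to

$$\sum_{j\in J}x_{ij}=1\qquad i\in I\tag{2}$$

$$\sum_{j\in J}y_j=k\tag{3}$$

$$0\le x_{ij}\le y_j\le1\qquad i\in I,\ j\in J\tag{4}$$

$$x,\ y\ \text{ integral.}\tag{5}$$

**Linear Program Formulation :**

$Z_{LP}$ is the minimum of (1) subject to (2), (3), (4). In both programs, replacing (3) by $\sum_j y_j\le k$ leaves the value unchanged.

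**Lagrangian Formulation :**

For nonempty $S\subseteq J$ write $c(i,S)=\min_{j\in S}c_{ij}$ and $c(S)=\sum_i c(i,S)$. Dualizing the cardinality constraint gives

$$Z_L=\max_{U\ge0}\ \min_{S\ne\emptyset}\ \{c(S)+U(|S|-k)\}.\tag{6}$$

This is the bound obtained by adding to the linear program every inequality valid for the plant location polytope. Thus $Z_{LP}\le Z_L\le Z_{IP}$.

A *network* is a connected graph with positive edge lengths and shortest-path distance $d$, whose nodes include $I$ and $J$. Its costs are *monotone* if $c_{ij}=f_i(d(i,j))$, where each $f_i$ is nonnegative and nondecreasing. They are *linear* if each $f_i$ is a multiple of the distance. Monotone costs also include squared distance and the uncovered demand of covering models.

Kolen [12] showed that the plant location relaxation is exact on trees. Ahn, Cooper, Cornuéjols and Frieze [2] analyzed the k-median relaxation on random instances. Ahn [1] gave trees on which $(Z_{IP}-Z_{LP})/Z_{IP}$ approaches $(k-1)/2k$. As we recall, the extremality of this ratio is conjectured in [2], though we have not been able to recheck the wording.

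For linear costs, the rounding of Jain and Vazirani [10] gives $Z_{IP}\le2Z_L$. That argument needs the triangle inequality. Mestre [14] studied partial covering with totally balanced matrices, bounding the cost of the facilities rather than the cost of service. For monotone costs we know of no earlier bound on $Z_{IP}/Z_{LP}$ on trees that is independent of $k$.

We prove the following for monotone costs.

* On every tree $Z_{IP}\le\frac{2k}{k+1}Z_{LP}$, so Ahn's trees are asymptotically the worst for every $k$ (Theorem 9).
* On every network of treewidth at most $w$, $Z_{IP}\le2wZ_L$. For no $w\ge1$ does a smaller constant hold for all $k$ (Theorem 11).
* On a minor-closed class, the worst ratio $Z_{IP}/Z_L$ has one of three growth rates in $k$ (Theorem 12).

The proofs reduce the gap to the weight of a lightest set violating Hall's condition in a bipartite minor of the network.

We do not determine the worst value of $Z_{IP}/Z_{LP}$ for linear costs on general networks. It is at least 2 and at most 3 [4]. For results that allow additional medians, see Li and Svensson [13] and Byrka et al. [6].

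## 2. Structural Analysis

We start with the trees of [1]. They are bad for every convex power of the distance.

**Proposition 1 :**

Fix $k\ge2$ and $q\ge1$. There are trees with unit edge lengths, $I=J=$ all nodes, and $c_{ij}=d(i,j)^q$, on which $Z_{IP}/Z_{LP}$ exceeds any given number below $2k/(k+1)$.

**Proof :**

Join a center to $k+1$ hubs by disjoint paths of $\ell-1$ edges, and attach $m$ leaves to each hub. Put $y=1/k$ at the center and $y=1-1/k$ at each hub. The total is $k$. Serving every node from its own hub and the center gives

$$Z_{LP}\le(k+1)m(1+\ell^q/k)+C,$$

where $C$ does not depend on $m$.

Now take any $k$ medians. If two of the $k+1$ branches contain none, their leaves pay at least $2m\ell^q$.

Otherwise one branch is empty, each other branch has one median, and the center has none. Let $t\le\ell$ be the least distance from the center to a median. The leaves of the empty branch and of that median's branch pay at least $m(\ell+t)^q+m(\ell-t)^q\ge2m\ell^q$.

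Let $m\to\infty$ and then $\ell\to\infty$. //

**Definition 1 :**

The *service sets* are the sets $D(i,t)=\{j\in J:c_{ij}\le t\}$. The costs are *totally balanced* if the incidence matrix of the service sets has no square submatrix of order at least 3 that is the incidence matrix of a cycle.

We use three known facts.

* The balls of a tree form a totally balanced family [12], [17]. Hence monotone costs on a tree are totally balanced.
* If $M$ is totally balanced, the polyhedron $\{(y,z)\ge0:My+z\ge\mathbf 1\}$ has 0–1 vertices [8].
* A totally balanced family on a nonempty ground set has a *nest point*: a point such that the members containing it form a chain [5].

The next lemma is Kolen's theorem in the form we need.

**Lemma 2 :**

If the costs are totally balanced, then $Z_{LP}=Z_L$.

**Proof :**

For $y\ge0$ with $y(J)\ge1$, the cheapest assignment satisfying (2) and $0\le x_{ij}\le y_j$ costs

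$$\varphi(y)=\sum_i\int_0^\infty\bigl(1-y(D(i,t))\bigr)^+dt .$$

Truncating $y$ at 1 does not change $\varphi$, so the upper bounds on $y$ may be dropped. By linear programming duality,

$$Z_{LP}=\max_{U\ge0}\ \min\{\varphi(y)+U(y(J)-k):y\ge0,\ y(J)\ge1\}.$$

The function $\varphi$ is a finite nonnegative combination of terms $(1-y(D))^+$, and $J$ is itself a service set. So the inner problem minimizes a linear function over the face $z_J=0$ of the polyhedron above. It has a 0–1 optimum, which gives (6). //

We now fix notation for all the upper bounds. By duality, $Z_L$ is the least value of $E[c(S)]$ over random nonempty sets with $E|S|\le k$. A basic optimal distribution uses at most two sets. If neither has more than $k$ sites, then $Z_{IP}=Z_L$ and there is nothing to prove.

We may therefore assume that it uses sets $S_1,S_2$ with

$$|S_1|=p=k-s,\qquad |S_2|=k+r,\qquad p,r,s\ge1,$$

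and that

$$Z_L=\theta\,c(S_1)+(1-\theta)\,c(S_2),\qquad \Delta=r+s,\qquad\theta=r/\Delta .$$

Put $A=S_1\setminus S_2$ and $B=S_2\setminus S_1$, so that $|B|-|A|=\Delta$. Assign each demand point $i$ to a cheapest site $u(i)$ in $S_1\cup S_2$, and give each such site the weight

$$\omega(u)=\sum_{i:\,u(i)=u}|c(i,S_1)-c(i,S_2)|.$$

With $Z_0=c(S_1\cup S_2)$, we have $c(S_1)=Z_0+\omega(B)$ and $c(S_2)=Z_0+\omega(A)$. Hence

$$Z_L=Z_0+(1-\theta)\omega(A)+\theta\omega(B),\qquad Z_{IP}\le Z_0+\omega(B).\tag{7}$$

**Lemma 3 :**

For arbitrary nonnegative costs,

$$Z_{IP}\le\Bigl(1+\frac{ps}{r(k+r)}\Bigr)Z_L .$$

**Proof :**

Add to $S_1$ a uniformly random $s$-subset of $S_2$. Each site of $B$ is absent with probability $(p+r)/(k+r)$. So the expected cost is at most

$$Z_0+\frac{p+r}{k+r}\,\omega(B)=Z_0+\Bigl(1+\frac{ps}{r(k+r)}\Bigr)\theta\,\omega(B).$$

Now use (7). //

To do better we must exchange parts of $S_2$ for parts of $S_1$.

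**Definition 2 :**

An *exchange graph* is a bipartite graph $H$ with sides $A,B$ such that every service set meeting both $S_1$ and $S_2$ contains a site of $S_1\cap S_2$ or both ends of an edge of $H$.

In any bipartite graph with sides $A,B$, the *surplus* of $X\subseteq B$ is $|X|-|N(X)|$, where $N(X)$ is the set of neighbors of $X$.

Exchange graphs come from the analysis of local search [15]. The contraction of Voronoi cells in part (a) below is used in [7], and the forest in part (b) is a version of Mestre's merger graph [14].

**Lemma 4 :**

(a) For monotone costs on a network $G$, some exchange graph is a minor of $G$.

(b) For totally balanced costs, some exchange graph is a forest.

**Proof :**

(a) Assign each node to a nearest site of $S_1\cup S_2$, breaking ties by one fixed order of the sites. If $v$ is assigned to $u$, so is every node on a shortest path from $v$ to $u$. The resulting cells are therefore connected. Join $a\in A$ to $b\in B$ when their cells are adjacent. This graph is a minor of $G$.

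Suppose that $D(i,t)$ contains $j_1\in S_1$ and $j_2\in S_2$. Walk from $j_1$ to $i$ and on to $j_2$ along shortest paths. If a node $v$ between $i$ and $j_h$ is assigned to $u$, then

$$d(i,u)\le d(i,v)+d(v,j_h)=d(i,j_h),$$

so $u\in D(i,t)$. Unless one of these sites lies in $S_1\cap S_2$, the walk steps at some point from a cell of $A$ to a cell of $B$. This gives the required edge.

(b) Restrict the service sets to $A\cup B$, and delete nest points one at a time. When $u$ is deleted, consider the current restrictions that contain $u$ and a point of the opposite side. If there are any, join $u$ to a point of the opposite side in the smallest one. Every vertex has at most one neighbor deleted after it, so the graph is a forest.

Let a service set $D$ meet both $A$ and $B$. Of the last point of $D\cap A$ and the last point of $D\cap B$, let $u$ be the one deleted first. When $u$ is deleted, the restriction of $D$ is among the sets considered. These form a chain, so $D$ contains the edge chosen for $u$. //

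**Lemma 5 :**

If $X\subseteq B$ has surplus at least $r$ in an exchange graph, then

$$Z_{IP}\le Z_0+\omega(A)+\omega(X).\tag{8}$$

**Proof :**

The set $S=(S_2\setminus X)\cup N(X)$ has at most $k$ sites. It contains $S_1\cap S_2$ and an end of every edge. Applying Definition 2 with $t=\max\{c(i,S_1),c(i,S_2)\}$ shows that $c(i,S)\le t$.

If $u(i)\in S$, then $i$ pays only the smaller of these two costs. The sites of $S_1\cup S_2$ missing from $S$ all lie in $A\cup X$, and (8) follows. //

It remains to find light sets of given surplus. In the next three lemmas, $H$ is any bipartite graph with sides $A,B$ and $\Delta=|B|-|A|\ge1$, and $\omega$ is any nonnegative weighting of $B$.

**Lemma 6 :**

If $H$ is a forest, some set of positive surplus has weight at most $2\omega(B)/(\Delta+1)$.

**Proof :**

Choose an inclusion-minimal $B'\subseteq B$ of surplus at least $\Delta$, and put $A'=N(B')$. If $A'$ is empty, the lightest vertex of $B'$ will do.

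Otherwise every vertex of $A'$ has at least two neighbors in $B'$, since a unique neighbor could be removed without lowering the surplus. Make the forest on $A'\cup B'$ into a tree by joining one vertex of $A'$ to a vertex of $B'$ in each other component. Added edges cannot increase a surplus, so it suffices to work in this tree.

We give every vertex of $B'$ two distinct labels. Root the tree at a vertex of $B'$, and give the root two new labels. Then process $A'$ from the root downward.

Let $a\in A'$ have children $b_1,\dots,b_m$, where $m\ge1$, and call the labels of its parent $t_0$ and $t_m$. Create new labels $t_1,\dots,t_{m-1}$, and give $b_h$ the labels $t_{h-1},t_h$. The total number of labels is

$$2+(|B'|-1)-|A'|\ge\Delta+1 .$$

Let $X_t$ be the set of vertices with label $t$. We follow its surplus as the tree is processed.

* A root label starts with one vertex and no processed neighbor.
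* Any other label starts with two vertices and one neighbor.
* Each neighbor processed later passes the label to exactly one child.

So every $X_t$ has surplus 1. Each vertex lies in two of these sets, and the lightest $X_t$ has the stated weight. //

**Lemma 7 :**

If $H$ has treewidth at most $w$, where $w\ge2$, then $B$ contains at least $\Delta/(2w)$ pairwise disjoint sets of positive surplus.

**Proof :**

For a vertex set $L$, let $\partial L$ be the set of vertices outside $L$ with a neighbor in $L$. Put

$$\nu(L)=|B\cap L|-|A\cap L|,\qquad \kappa(L)=\nu(L)+|B\cap\partial L| .$$

Call $L$ *large* if $\nu(L)>|A\cap\partial L|$. In that case $B\cap L$ has positive surplus.

It suffices to find a large $L$ with $\kappa(L)\le2w$. Indeed, delete $L\cup(B\cap\partial L)$. No remaining vertex of $B$ loses a neighbor, and $|B|-|A|$ drops by $\kappa(L)$. The lemma then follows by induction on the number of vertices, stopping when $|B|-|A|\le0$.

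Take a chordal supergraph of $H$ with cliques of size at most $w+1$, together with a perfect elimination order. Let the parent of each vertex be its earliest later neighbor in that supergraph. In the resulting elimination forest, every edge of $H$ joins an ancestor to a descendant. If $T_v$ consists of $v$ and its descendants, every vertex of $\partial T_v$ is a later neighbor of $v$ in the supergraph. Thus $|\partial T_v|\le w$.

The root trees have empty boundary and their values of $\nu$ sum to $\Delta$, so one of them is large. Choose $v$ such that $T_v$ is large but none of its child subtrees $L_1,\dots,L_m$ is large. Then

$$\kappa(L_t)\le|\partial L_t|\le w\qquad(1\le t\le m).$$

The child subtrees are mutually nonadjacent. Their boundaries lie in $\{v\}\cup\partial T_v$, a set of at most $w+1$ vertices.

Suppose first that no union of child subtrees is large. Applying this to $T_v\setminus\{v\}$ gives $\nu(T_v)\le|A\cap\partial T_v|+1$, whichever side contains $v$. Hence $\kappa(T_v)\le w+1\le2w$, and we take $L=T_v$.

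Otherwise let $L$ be a large union of as few child subtrees as possible, say $h\ge2$ of them. If $h=2$, then $\kappa(L)$ is at most the sum of their two values of $\kappa$, which is at most $2w$.

If $h\ge3$, put $\alpha=|A\cap\partial L|$. By minimality, $\nu(L)-\nu(L_t)\le\alpha$ for each of the $h$ subtrees. Adding these inequalities gives $(h-1)\nu(L)\le h\alpha$, so $\nu(L)\le3\alpha/2$. Since $\kappa(L)$ is an integer and $w\ge2$,

$$\kappa(L)\le\lfloor3(w+1)/2\rfloor\le2w .\quad //$$

**Lemma 8 :**

Let $1\le r\le\Delta$, $s=\Delta-r$ and $\theta=r/\Delta$. There is a set $X\subseteq B$ of surplus at least $r$ such that

(a) $\omega(X)\le\theta\bigl(1+\frac{s}{\Delta+1}\bigr)\omega(B)$, if $H$ is a forest;

(b) $\omega(X)\le2w\theta\,\omega(B)$, if $H$ has treewidth at most $w$, where $w\ge1$.

**Proof :**

Take a lightest set of positive surplus and shrink it to a minimal one. Removing a vertex lowers a surplus by at most 1, so this set has surplus exactly 1. Delete it together with its neighbors, and do this $r$ times in all.

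At the successive steps the difference $\delta$ between the sides is $\Delta,\Delta-1,\dots,s+1$. The union $X$ of the chosen sets has surplus $r$ in $H$.

(a) By Lemma 6,

$$\omega(B\setminus X)\ge\omega(B)\prod_{\delta=s+1}^{\Delta}\frac{\delta-1}{\delta+1}=\frac{s(s+1)}{\Delta(\Delta+1)}\,\omega(B).$$

The claim follows from $\Delta(\Delta+1)-s(s+1)=r(\Delta+1+s)$.

(b) For $w=1$ use (a). If $2wr\ge\Delta$, take $X=B$ instead. Otherwise every $\delta$ above is at least $2w$, and Lemma 7 gives

$$\omega(B\setminus X)\ge\omega(B)\prod_{\delta=s+1}^{\Delta}\frac{\delta-2w}{\delta}.$$

The product is the probability that a random $r$-subset of a $\Delta$-set misses $2w$ given elements. It is therefore at least $1-2wr/\Delta$. //

We can now settle the case of trees.

**Theorem 9 :**

For monotone costs on a tree, and more generally for totally balanced costs,

$$Z_{IP}\le\frac{2k}{k+1}\,Z_{LP},\qquad\text{equivalently}\qquad Z_{IP}-Z_{LP}\le\frac{k-1}{2k}\,Z_{IP}.$$

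For every $k$ the constant is best possible, already for unit-length trees with $c_{ij}=d(i,j)^q$ and any fixed $q\ge1$.

**Proof :**

Sharpness is Proposition 1, and is trivial for $k=1$. Put $\rho=2k/(k+1)$. By Lemma 2 it is enough to show $Z_{IP}\le\rho Z_L$.

Lemmas 4, 5 and 8(a) give

$$Z_{IP}\le Z_0+\omega(A)+\pi\,\omega(B),\qquad\pi=\theta\Bigl(1+\frac s{\Delta+1}\Bigr).\tag{9}$$

Since $s/(\Delta+1)\le s/(s+2)\le(k-1)/(k+1)$, we have $\pi\le\rho\theta$. If $\rho(1-\theta)\ge1$, comparing (9) with (7) finishes the proof. So assume that $t=\rho(1-\theta)<1$.

Let $k\ge5$. Combine (9), with weight $t$, and the inequality in (7), with weight $1-t$:

$$Z_{IP}\le Z_0+\rho(1-\theta)\omega(A)+(1-t+t\pi)\omega(B).$$

We need $1-t+t\pi\le\rho\theta$, which is equivalent to $(1-\theta)\pi\le(k-1)/2k$. Put $\beta=1-\theta=s/\Delta$. Then $\pi\le(1-\beta)(1+\beta)$, and

$$(1-\theta)\pi\le\beta-\beta^3\le\frac2{3\sqrt3}<\frac25\le\frac{k-1}{2k}.$$

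Let $k\le4$. Lemma 3 gives the result whenever $ps/(r(k+r))\le(k-1)/(k+1)$. Since $p+s=k$, this fails only for $k=4$, $p=s=2$, $r=1$. In that case $\rho(1-\theta)=16/15$, which was treated above. //

We turn to other networks. The next lemma shows that bipartite graphs without light sets of positive surplus produce large gaps.

**Lemma 10 :**

Let $H$ be a connected bipartite graph with sides $A\ne\emptyset$ and $B$, where $\Delta=|B|-|A|\ge1$. Let $\omega\ge0$ be weights on $B$ such that every set of positive surplus has weight at least $g>0$.

For every $k\ge|B|-1$ there is a unit-length network, obtained from $H$ by subdividing edges and attaching pendant nodes, with $I=J=$ all nodes and monotone costs, such that

$$Z_{IP}\ge g,\qquad Z_L\le\omega(B)/\Delta .$$

**Proof :**

Put a midpoint on every edge, and attach a set $P$ of $k-|B|+1$ pendant nodes to a vertex of $A$. The costs are as follows.

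* A node of $A$ pays nothing.
* A node $b\in B$ pays $\omega(b)$ unless it is a median.
* A node of $P$ pays $\omega(B)$ unless it is a median.
* A midpoint pays $\omega(B)$ unless a median lies within distance 1.

Choose $A\cup P$ with probability $1/\Delta$ and $B\cup P$ otherwise. The expected size is $k$ and the expected cost is $\omega(B)/\Delta$.

Now consider $k$ medians. If a midpoint or a node of $P$ pays, the cost is at least $\omega(B)\ge g$. Otherwise discard $P$ and move each median at a midpoint to an end of its edge. This gives a vertex cover $C$ of $H$ with at most $|B|-1$ vertices.

The set $X=B\setminus C$ satisfies $N(X)\subseteq C$, so it has positive surplus. No node of $X$ was a median, and the cost is at least $\omega(X)\ge g$. //

**Theorem 11 :**

Let $w\ge1$.

(a) For monotone costs on a network of treewidth at most $w$, and for every $k$, we have $Z_{IP}\le2wZ_L$.

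(b) For every $\varepsilon>0$ there are a unit-length network of treewidth at most $w$, monotone costs, and a value of $k$ with $Z_{IP}>(2w-\varepsilon)Z_L$.

**Proof :**

(a) If $\theta\ge1/2$, then (7) gives $Z_{IP}\le2Z_L$. Otherwise take the exchange graph of Lemma 4(a). As a minor of the network, it has treewidth at most $w$. Lemmas 5 and 8(b), with $1\le2(1-\theta)$, give

$$Z_{IP}\le Z_0+\omega(A)+2w\theta\,\omega(B)\le2wZ_L .$$

(b) Let $m>w$ and $n\ge2$. A *spoke* has vertices $a_1,\dots,a_m$ in $A$ and $b_1,\dots,b_m$ in $B$, with $b_i$ adjacent to $a_j$ when $i\le j\le i+w$. Form $H$ from $n$ spokes that share $a_1,\dots,a_w$ and are otherwise disjoint. Then $|B|=nm$ and $\Delta=(n-1)w$. Give every vertex of $B$ weight 1.

Each spoke has a path decomposition with the successive bags

$$\{a_i,\dots,a_{i+w-1},b_i\},\quad\{a_{i+1},\dots,a_{i+w},b_i\}\qquad(i=1,\dots,m),$$

where indices above $m$ are omitted. Joining these paths to the bag $\{a_1,\dots,a_w\}$ shows that $H$ has treewidth at most $w$. Subdivisions and pendant nodes preserve this bound.

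Any $m-w$ of the $B$-vertices of a spoke can be matched into its unshared $A$-vertices. Indeed, if their indices are $i_1<\dots<i_{m-w}$, then $h\le i_h\le h+w$, and we match $b_{i_h}$ to $a_{h+w}$. Also, all the $B$-vertices of any one spoke can be matched by the edges $b_ia_i$.

So a set $X\subseteq B$ can be matched into $A$ unless it has more than $m-w$ vertices in each of two spokes. Every set of positive surplus therefore has weight at least $2(m-w+1)$. By Lemma 10,

$$Z_{IP}\ge2w\cdot\frac{m-w+1}{m}\cdot\frac{n-1}{n}\,Z_L,\qquad Z_{IP}>0.$$

Let $m$ and $n$ grow. //

For a class of graphs, let $R(k)$ be the least number such that $Z_{IP}\le R(k)Z_L$ for all monotone costs on all networks whose graph is in the class.

**Theorem 12 :**

Consider a minor-closed class of graphs, and let $k\ge2$.

(a) If the class has bounded treewidth, then $R(k)$ is bounded.

(b) If it has unbounded treewidth but omits some graph, then $R(k)=\Theta(\sqrt k)$, with constants depending on the class.

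(c) If it contains all graphs, then $R(k)=1+\lfloor k^2/4\rfloor/(k+1)$.

**Proof :**

Part (a) is Theorem 11.

For (c), the upper bound is Lemma 3, because $r\ge1$ and $ps\le\lfloor k^2/4\rfloor$. For the lower bound, apply Lemma 10 to the complete bipartite graph with $|A|=h=\lfloor k/2\rfloor$, $|B|=k+1$ and unit weights. Here $g=h+1$, and the ratio is at least

$$\frac{(h+1)(k+1-h)}{k+1}=1+\frac{h(k-h)}{k+1}.$$

For the upper bound in (b), we may assume $\theta<1/2$ by (7). Then $r<s<k$, so the exchange graph has fewer than $3k$ vertices. It belongs to the class. An $n$-vertex graph excluding a fixed minor has treewidth $O(\sqrt n)$ [3]. The proof of Theorem 11(a) uses only the treewidth of the exchange graph, so $R(k)=O(\sqrt k)$.

For the lower bound, recall that a minor-closed class of unbounded treewidth contains every planar graph [16]. We use the correspondence between disjoint paths and matchings of Ingleton and Piff [9]. Planar graphs with related expansion properties appear in [11].

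Take the grid points $(x,y)$ with $1\le x\le2n$ and $1\le y\le n$. Create $b_v\in B$ for every point $v$, and $a_v\in A$ for every point with $x\ge2$. Join $a_v$ to $b_v$, and to the $B$-vertices immediately to the left of and below $v$, where these exist.

This graph is connected and has $\Delta=n$. It is planar, since $a_v$ can be drawn inside the unit square with upper right corner $v$. Give weight 1 to the $2n$ vertices of $B$ in the top row, and weight 0 to the rest.

Choose any $n$ top-row points, in columns $x_1<\dots<x_n$. From the $t$-th, walk down to row $n+1-t$ and then left to column 1. These paths are disjoint. If $v$ lies on a path, match $a_v$ to the $B$-vertex of the next point. Otherwise match $a_v$ to $b_v$.

This matching covers all of $B$ except the $n$ chosen vertices. So a set of positive surplus meets every $n$-subset of the top row, and has weight at least $n+1$. Lemma 10 gives $R(k)\ge(n+1)/2$ whenever $k\ge2n^2-1$. //

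The dependence on treewidth disappears for linear costs. The next proposition uses the rounding of Jain and Vazirani [10], with a different probability for its two outcomes. With Lemma 2, it also gives a short proof of Theorem 9 for linear costs on a tree.

**Proposition 13 :**

For linear costs on any network, $Z_{IP}\le\frac{2k}{k+1}Z_L$, and the constant is best possible.

**Proof :**

Sharpness follows from Proposition 1 and Lemma 2. Put $\rho=2k/(k+1)$ and $t=\rho\theta$. If $t\ge1$, use $S_1$.

Otherwise choose $P\subseteq S_2$ of size $p$ containing a nearest site of $S_2$ to each site of $S_1$. Let $Q$ be a uniformly random $s$-subset of $S_2\setminus P$. Independently, open $S_1\cup Q$ with probability $t$, and $P\cup Q$ otherwise.

Consider a demand point at distances $d_1,d_2$ from $S_1,S_2$. It is within $2d_1+d_2$ of $P$. If its nearest site of $S_2$ lies in $P$, its expected distance is at most $td_1+(1-t)d_2$. If not, it is at most

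$$(1-\theta)d_2+\theta\bigl[td_1+(1-t)(2d_1+d_2)\bigr]=\theta(2-t)d_1+(1-t\theta)d_2 .$$

Since $\theta\ge1/k$, we have $2-t\le\rho$. Since $\rho\ge4/3$ and $1-\theta+\theta^2\ge3/4$, we have $1-t\le1-t\theta\le\rho(1-\theta)$. Both bounds are therefore at most $\rho(\theta d_1+(1-\theta)d_2)$. //

Our last proposition explains why Theorems 11 and 12 are stated for $Z_L$.

**Proposition 14 :**

There is a network of treewidth 2 with monotone costs on which $Z_{LP}=0<Z_{IP}$ for $k=3$.

**Proof :**

Take two triangles, put a midpoint on each of their edges, and join a corner of one to a corner of the other. All lengths are 1. A midpoint pays 1 unless a median lies within distance 1, and the other nodes pay nothing.

Setting $y=1/2$ at the six corners gives cost 0. A median covers at most two midpoints, all in the same triangle. So an integer solution of cost 0 needs four medians. //
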